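\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Deep Neural Collapse Is Optimal for Two Classes:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural collapse (DNC) is a pattern in the last several layers of a trained classifier: each class shrinks to a point, these points are orthogonal, and the weights align with them. S\'uken\'ik, Mondelli and Lampert proved that, for two classes and below a sharp regularization threshold, every global optimum of the deep unconstrained features model exhibits DNC. Their proof solves a long chain of constrained matrix problems. We give a short, self-contained proof of the full theorem. The key fact is that, on two samples, a ReLU network can be replaced by a linear network whose weights are no larger. A QR factorization bounds the loss of the linear network, and the case of equality gives one formula for all the optima. Every DNC property can be read from that formula.
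\end{abstract}

\section{Introduction}\label{sec:intro}

Papyan, Han and Donoho \cite{papyan} observed that the last layer of a well-trained classifier settles into a rigid geometry, which they named neural collapse. The features of each class concentrate at their mean, the means spread out symmetrically, and the classifier aligns with them. The usual setting for explaining this is the unconstrained features model (UFM) \cite{mixon,fang}, in which the features are optimized directly.

Similar structure appears in earlier layers \cite{he,rangamani}. To account for it, S\'uken\'ik, Mondelli and Lampert \cite{sml} introduced the \emph{deep unconstrained features model (DUFM)}, where the free features feed a ReLU network of arbitrary depth. For binary classification, they proved that all global optima exhibit \emph{deep neural collapse (DNC)} below an explicit regularization threshold, and that zero is the only optimum above it.

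Their proof finds the exact cost of each layer when the singular values of its input and output are prescribed. This takes a ridge regression, two Karush--Kuhn--Tucker (KKT) analyses, one of them non-convex, and the variational form of the nuclear norm. It also takes a block-by-block minimization of a Schatten norm over ReLU preimages, followed by a recursion for the optimal singular values. Within-class collapse needs a further argument by contradiction, based on a classification of the optimal first layers.

We prove the same theorem, for all depths, widths and sample sizes and with the same threshold, without any of these sub-problems. The proof \emph{(i)} removes the ReLUs using a two-vector inequality, \emph{(ii)} bounds the resulting linear loss by QR factorization and the AM--GM inequality, and \emph{(iii)} identifies the optimal weights by expanding one square. Within-class collapse then follows at once, because the weights determine the features. Only textbook linear algebra and one-variable calculus are used.

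\section{Related work}\label{sec:related}

Work on the optimality of DNC covers \emph{(i)} linear models, \emph{(ii)} ReLU models with two layers or two classes, and \emph{(iii)} negative results for many classes. In the first group, Dang et al.\ \cite[Theorem~3.1]{dang} solve the deep linear UFM through its critical points. For two classes, their threshold is the one in Theorem~\ref{thm:main}, and our proof explains why. In the second group, Tirer and Bruna \cite{tirer} treat two layers by comparing the ReLU problem with a linear one, under a nuclear-norm assumption on the optimum. The theorem of \cite{sml} needs no such assumption, and its original proof is the only one known to us. In the third group, solutions of lower rank are shown to beat DNC for the squared loss \cite{slm} and for the cross-entropy loss \cite{gk,gkt}.

Several ideas below come from earlier work. Comparison with a linear model is used in \cite{tirer}, and again in \cite{gk} to bound the loss of collapsed solutions. Passing to one sample per class is taken from \cite{sml}. Our Lemma~\ref{lem:relu} is closest to Lemmas~6 and~9 of \cite{sml}: in particular, the former shows by a KKT computation that an optimal intermediate layer has non-negative pre-activations. Scalar problems equivalent to that of Lemma~\ref{lem:scalar} are solved in \cite{dang,sml}. Lemma~\ref{lem:linear} is known in substance, from \cite{dang} or from the variational form of the Schatten quasi-norms \cite{shang,dai}. We prove it by triangularizing all the factors of a product, a standard device in numerical linear algebra \cite{demoor,stewart}. Our contribution is the direct removal of all the ReLUs in Step~1 and the equality argument in Step~3. None of the cited results is assumed in the proof.

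\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We follow \cite{sml}. There are $K=2$ classes with $n$ samples each. The $N=2n$ samples are ordered by class, so the labels are $Y=I_2\otimes\mathbf 1_n^T$. The depth is $L\ge2$, the widths are $d_1,\dots,d_L\ge2$, and $d_{L+1}=2$. The variables are $H_1\in\R^{d_1\times N}$ and $W_l\in\R^{d_{l+1}\times d_l}$ for $1\le l\le L$. With $\sigma$ the entry-wise ReLU, we set $H_2=W_1H_1$ and $H_l=W_{l-1}\sigma(H_{l-1})$ for $3\le l\le L$. For a matrix $M$ with $N$ columns, $\overline M$ is the two-column matrix of its class means. We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, which are the Euclidean ones on vectors.

\paragraph{Deep neural collapse.} The model has no biases, so the class means are compared with an orthogonal frame.

\begin{definition}\label{def:dnc}
The collapse properties at layer $l$ are the following, where $M$ is either $H_l$ or $\sigma(H_l)$.
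\begin{itemize}
\item[] DNC1: $M=\overline M\otimes\mathbf 1_n^T$.
\item[] DNC2: $\overline M^T\overline M\propto I_2$.
\item[] DNC3: every non-zero row of $W_l$ is collinear with a column of $\overline{\sigma(H_l)}$.
\end{itemize}
\end{definition}

\paragraph{Deep unconstrained features model.} Both the weights and the free features are regularized.

\begin{definition}
Given $\lambda_{H_1},\lambda_{W_1},\dots,\lambda_{W_L}>0$, the $L$-DUFM is the problem
\begin{equation}\label{eq:dufm}
\min_{H_1,W_1,\dots,W_L}\ \frac1{2N}\norm{W_L\sigma(H_L)-Y}^2+\sum_{l=1}^L\frac{\lambda_{W_l}}2\norm{W_l}^2+\frac{\lambda_{H_1}}2\norm{H_1}^2 .
\end{equation}
\end{definition}

\section{Optimality of deep neural collapse}\label{sec:main}

The following is the main theorem of \cite{sml}.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
n\lambda_{H_1}\lambda_{W_1}\cdots\lambda_{W_L}<\frac{(L-1)^{L-1}}{2^{L+1}L^{2L}} .
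\end{equation}
Then the minimum in \eqref{eq:dufm} is attained, and every optimal solution exhibits DNC1 on all layers, DNC2 on $\sigma(H_l)$ for $l\ge2$ and on $H_l$ for $l\ge3$, and DNC3 for $l\ge2$. Some optimal solutions exhibit neither DNC2 nor DNC3 at $l=1$. If the strict inequality in \eqref{eq:cond} is reversed, the only optimal solution is $(H_1,W_1,\dots,W_L)=(0,\dots,0)$.
\end{theorem}

The proof gives slightly more: after a rescaling, the optimal solutions are exactly the points \eqref{eq:opt} below.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Define $\lambda,\lambda_*>0$ by writing the left and right sides of \eqref{eq:cond} as $\lambda^{L+1}$ and $\lambda_*^{L+1}$. We assume $\lambda\ne\lambda_*$ throughout. Substitute $\sqrt{\lambda/(n\lambda_{H_1})}\,H_1$ for $H_1$ and $\sqrt{\lambda/\lambda_{W_l}}\,W_l$ for $W_l$. These factors are positive and have product $1$, so they affect neither the output nor the DNC properties. We may therefore assume that $n\lambda_{H_1}=\lambda_{W_1}=\dots=\lambda_{W_L}=\lambda$.

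Group the columns of $H_1$ into $n$ \emph{pairs}, each with one sample from class $1$ followed by one from class $2$. For a pair $X_1\in\R^{d_1\times2}$, put $X_{l+1}=\sigma(W_lX_l)$ for $1\le l<L$, and $X_{L+1}=W_LX_L$. The objective \eqref{eq:dufm} is the average over the pairs of
\[
F=\frac14\norm{X_{L+1}-I_2}^2+\frac\lambda2\Big(\norm{X_1}^2+\sum_{l=1}^L\norm{W_l}^2\Big).
\]
We proceed in three steps. We bound $F$ from below by the loss of a linear network, find the optimal value, and then examine the case of equality.

\paragraph{Step 1: Removing the ReLUs.} The key lemma concerns a single layer.

\begin{lemma}\label{lem:relu}
Let $X=[x,y]\in\R^{d\times2}$ with $d\ge2$. Put $X'=X$ if $x^Ty\ge0$, and $X'=\diag(\norm x,\norm y)$ otherwise. For every matrix $W$ with $d$ columns, there is a matrix $V$ such that
\[
\sigma(WX)=VX'\qquad\text{and}\qquad\norm V\le\norm W .
\]
\end{lemma}

\begin{proof}
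If $x^Ty\ge0$, write $x=\alpha u$ and $y=\gamma u+\beta v$ with $u,v$ orthonormal and $\alpha,\beta,\gamma\ge0$. Let $V$ vanish on $\{u,v\}^\perp$, and set
\[
Vu=\sigma(Wu),\qquad Vv=\frac{\sigma(\gamma Wu+\beta Wv)-\sigma(\gamma Wu)}{\beta},
\]
with $Vv=0$ if $\beta=0$. Since $\sigma$ is positively homogeneous, $Vx=\sigma(Wx)$ and $Vy=\sigma(Wy)$. Since it is $1$-Lipschitz, $\norm V^2=\norm{Vu}^2+\norm{Vv}^2\le\norm{Wu}^2+\norm{Wv}^2\le\norm W^2$.

If $x^Ty<0$, let $u=x/\norm x$, $v=y/\norm y$ and $V=\sigma(W[u,v])$, so that $\sigma(WX)=VX'$. Let $w^T$ be a row of $W$ and $(a,b)$ the corresponding row of $V$. Using $\sigma(t)^2=t\sigma(t)$ and then $ab\,u^Tv\le0$, we get
\[
a^2+b^2=w^T(au+bv)\le\norm w\,\norm{au+bv}\le\norm w\sqrt{a^2+b^2}.
\]
Thus $a^2+b^2\le\norm w^2$, and we sum over the rows.
\end{proof}

Fix a pair. For $1\le l<L$, let $V_l$ be the matrix that Lemma~\ref{lem:relu} gives for $X_l$ and $W_l$. Also put $V_0=X_1'$ and $V_L=W_L$. For $2\le l<L$ the matrix $X_l$ is entry-wise non-negative, so $X_l'=X_l$. Hence
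\begin{equation}\label{eq:prod}
X_l=V_{l-1}\cdots V_0\qquad(2\le l\le L+1).
\end{equation}
As $\norm{V_0}=\norm{X_1}$ and $\norm{V_l}\le\norm{W_l}$ for $l\ge1$, we obtain
\begin{equation}\label{eq:FE}
F\ \ge\ E:=\frac14\norm{V_L\cdots V_0-I_2}^2+\frac\lambda2\sum_{l=0}^L\norm{V_l}^2 .
\end{equation}

\paragraph{Step 2: The optimal value.} The linear loss is governed by its scalar version
\[
g(t)=\frac14(1-t^{L+1})^2+\frac{(L+1)\lambda}2\,t^2,\qquad t\ge0 .
\]
The next two lemmas make this precise. Their short proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:scalar}
The function $g$ has a unique minimizer $\tau$. It is positive if $\lambda<\lambda_*$, and zero if $\lambda>\lambda_*$.
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $V_0,\dots,V_L$ be matrices with at least two rows each, whose product $V_L\cdots V_0$ is $2\times2$. Then $E\ge2g(\tau)$. If equality holds, then $\norm{V_l}^2=2\tau^2$ for all $l$, each product $V_{l-1}\cdots V_0$ is $\tau^l$ times a matrix with orthonormal columns, and $V_L\cdots V_0=\tau^{L+1}I_2$.
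\end{lemma}

So the objective \eqref{eq:dufm} is at least $2g(\tau)$. To attain this value, call matrices $U_l\in\R^{d_l\times2}$, $1\le l\le L+1$, \emph{admissible} if $\sigma(U_1^TU_1)=I_2$, if $U_2,\dots,U_L$ are entry-wise non-negative with orthonormal columns, and if $U_{L+1}=I_2$. One such choice is $U_l=[e_1,e_2]$ for all $l$. Given admissible matrices, set
\begin{equation}\label{eq:opt}
H_1=\tau U_1\otimes\mathbf 1_n^T,\qquad W_l=\tau U_{l+1}U_l^T\quad(1\le l\le L).
\end{equation}
Orthogonal non-negative vectors have disjoint supports. Thus, for $l\ge2$, each row of $U_l$ has at most one non-zero entry, and in particular
\begin{equation}\label{eq:first}
\sigma(U_2U_1^TU_1)=U_2\,\sigma(U_1^TU_1).
\end{equation}
It follows that $X_2=\tau^2U_2$, and then that $X_l=\tau^lU_l$ for all $l$. Also $\norm{X_1}^2=\norm{W_l}^2=2\tau^2$, so $F=2g(\tau)$ for every pair. Hence the minimum is $2g(\tau)$, and all the points \eqref{eq:opt} are optimal.

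\paragraph{Step 3: DNC1-3 from the case of equality.} Take any optimal solution. Every pair has $F\ge E\ge2g(\tau)$ and the average of $F$ is $2g(\tau)$, so every pair has $F=E=2g(\tau)$. Fix a pair. Equality in \eqref{eq:FE} and in Lemma~\ref{lem:linear} gives
\[
\norm{X_1}^2=\norm{W_1}^2=\dots=\norm{W_L}^2=2\tau^2 .
\]
If $\lambda>\lambda_*$, then $\tau=0$. As the pair was arbitrary, the solution is zero.

Now let $\lambda<\lambda_*$, and define $U_l=\tau^{-l}X_l$. By \eqref{eq:prod} and Lemma~\ref{lem:linear}, the non-negative matrices $U_2,\dots,U_L$ have orthonormal columns, and $U_{L+1}=I_2$. For all $1\le l\le L$ we have $\norm{U_l}^2=2$ and $\sigma(W_lU_l)=\tau U_{l+1}$; for $l=L$ the latter holds because $\tau I_2$ is non-negative. Since $\langle M,\sigma(M)\rangle=\norm{\sigma(M)}^2$ for every matrix $M$,
\[
\norm{W_l-\tau U_{l+1}U_l^T}^2=\norm{W_l}^2-2\langle W_lU_l,\tau U_{l+1}\rangle+\tau^2\norm{U_l}^2=2\tau^2-4\tau^2+2\tau^2=0 .
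\]
Therefore $W_l=\tau U_{l+1}U_l^T$ for all $1\le l\le L$, and the three properties follow.

\begin{itemize}
\item \emph{DNC1.} We have $W_l^TU_{l+1}=\tau U_l$, so $U_1=\tau^{-L}W_1^T\cdots W_L^T$. The right side does not depend on the pair. Hence $H_1=\tau U_1\otimes\mathbf 1_n^T$, and all later features are constant on each class too.
\item \emph{DNC2.} For $l\ge2$, $\overline{\sigma(H_l)}=\tau^lU_l$. For $l\ge3$, also $\overline{H_l}=\tau^{l-1}W_{l-1}U_{l-1}=\tau^lU_l$.
\item \emph{DNC3.} Each row of $U_{l+1}$ has at most one non-zero entry, so each row of $W_l$ is a multiple of a column of $U_l$. For $l\ge2$, $U_l$ is a positive multiple of $\overline{\sigma(H_l)}$.
\end{itemize}

For the claim about the first layer, take \eqref{eq:opt} with $U_1=[u,-u]$ and $u=(3e_1-4e_2)/5$, which satisfies $\sigma(U_1^TU_1)=I_2$. Then $\overline{H_1}$ has rank one, and $\overline{\sigma(H_1)}=\frac\tau5[3e_1,4e_2]$ has columns of different lengths, so DNC2 fails for both. The non-zero rows of $W_1$ are multiples of $u^T$, so DNC3 fails as well. \qed

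\begin{remark}
In Step~3, \eqref{eq:first} gives $U_2=U_2\,\sigma(U_1^TU_1)$, and hence $\sigma(U_1^TU_1)=I_2$. So \eqref{eq:opt} lists all the optimal solutions. In particular, the two class means of $H_1$ have equal length and can form any angle in $[\pi/2,\pi]$. The rows of $W_1$ always align with these means. DNC3 can fail at $l=1$ only because Definition~\ref{def:dnc} refers to $\sigma(H_1)$, whereas $W_1$ acts on $H_1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On two samples, ReLUs cannot lower the cost of producing a given output. The binary DUFM therefore inherits its optimal value and its threshold from the linear model, and the case of equality forces collapse.

The restriction to two classes is essential in Lemma~\ref{lem:relu}. For the three non-negative columns $X=[e_1,e_2,e_1+e_2]$ and $W=(1,-1)$, the output $\sigma(WX)=(1,0,0)$ is not of the form $VX$. Some obstruction is to be expected, since solutions of lower rank outperform DNC when there are enough classes and layers \cite{slm}.

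\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
We have
\[
g(t)-g(0)=\frac{t^2}2\big((L+1)\lambda-p(t)\big),\qquad p(t)=t^{L-1}-\tfrac12t^{2L}.
\]
The maximum of $p$ on $[0,\infty)$ is at $t^{L+1}=(L-1)/L$, and it equals
\[
\frac{L+1}{2L}\Big(\frac{L-1}L\Big)^{\frac{L-1}{L+1}}=(L+1)\lambda_* .
\]
If $\lambda>\lambda_*$, then $0$ is therefore the only minimizer. If $\lambda<\lambda_*$, then $0$ is not a minimizer, and a minimizer exists because $g(t)\to\infty$. By Rolle's theorem, two positive minimizers would give three positive zeros of
\[
g'(t)=\frac{L+1}2\,t\,\big(t^{2L}-t^{L-1}+2\lambda\big).
\]
But the last factor first strictly decreases and then strictly increases, so it has at most two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $Z=V_L\cdots V_0$ have singular values $s_1\ge s_2$, with orthonormal right singular vectors $Q_0=[q_1,q_2]$. Take successive thin QR factorizations
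\[
V_lQ_l=Q_{l+1}T_l,\qquad T_l=\begin{pmatrix}a_l&c_l\\0&b_l\end{pmatrix},\qquad a_l,b_l\ge0\qquad(0\le l\le L),
\]
where $Q_{l+1}$ has two orthonormal columns. These exist whatever the rank of $V_l$, since $V_l$ has at least two rows.

The upper triangular matrix $T=T_L\cdots T_0$ satisfies $ZQ_0=Q_{L+1}T$, so $T^TT=\diag(s_1^2,s_2^2)$. If $s_1>0$ this forces $T_{12}=0$, and if $s_1=0$ it forces $T=0$. In both cases $T=\diag(s_1,s_2)$. Hence $s_1=a^{L+1}$ and $s_2=b^{L+1}$, where $a$ and $b$ are the geometric means of the $a_l$ and of the $b_l$. The triangle inequality and AM--GM give
\begin{align*}
\norm{Z-I_2}^2&=\norm{Zq_1-q_1}^2+\norm{Zq_2-q_2}^2\ \ge\ (1-a^{L+1})^2+(1-b^{L+1})^2,\\
\sum_{l=0}^L\norm{V_l}^2&\ge\sum_{l=0}^L\norm{V_lQ_l}^2=\sum_{l=0}^L(a_l^2+b_l^2+c_l^2)\ \ge\ (L+1)(a^2+b^2).
\end{align*}
Therefore $E\ge g(a)+g(b)\ge2g(\tau)$.

If $E=2g(\tau)$, then $a=b=\tau$ by Lemma~\ref{lem:scalar}, and both displayed lines are equalities. The first gives $Zq_i=\tau^{L+1}q_i$, so $Z=\tau^{L+1}I_2$. The second gives $T_l=\tau I_2$ and $\norm{V_l}^2=2\tau^2$ for all $l$. Finally, $V_{l-1}\cdots V_0=\tau^lQ_lQ_0^T$, and $Q_lQ_0^T$ has orthonormal columns.
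\end{proof}

\end{document}
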